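# On the Exactness of Margin Maximization by AdaBoost with Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting is usually run with *shrinkage*: every step is multiplied by a fixed factor $\nu$. Plain AdaBoost can miss the maximum margin, and shrinkage is known to reduce the deficit to a quantity that vanishes with $\nu$. This leaves open whether a fixed $\nu>0$ removes the deficit. We prove that it does. On every weakly learnable sample, Optimal AdaBoost with any fixed shrinkage below a positive threshold converges to the exact maximum margin at rate $O(1/T)$, although its example weights never converge. No uniqueness, tie-breaking or cycling assumption is needed. Following Belanich and Ortiz, we treat the weights as a dynamical system and the classifier as a time average. The orbit enters a trapping set, on which the accumulated deficit telescopes. For $m$ examples and arbitrary initial weights, the worst-case threshold lies between $2^{-O(m\log m)}$ and $2^{-\Omega(m)}$. Exactness extends to sign descent with a constant learning rate, with or without momentum, and fails for Muon. We determine all entrywise and Schatten $p$-norms for which it holds.

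> "This manuscript shows that AdaBoost and its immediate variants can produce approximate maximum margin classifiers simply by scaling step size choices with a fixed small constant."
>
> *Matus Telgarsky, Margins, Shrinkage, and Boosting (2013)*

## 1 Introduction

Margins are the standard explanation for the success of boosting, and shrinkage (Friedman 2001) is the standard way to run it. The sentence above summarizes what is known about how the two interact. This paper asks whether the word "approximate" can be deleted.

### 1.1 A brief introduction to shrinkage

Take examples $(x_i,y_i)$, $i\le m$, and weak hypotheses $h_1,\dots,h_n$. Put $a_j(i)=y_ih_j(x_i)$.

> **Optimal AdaBoost with shrinkage $\nu\in(0,1]$.** Start from a positive probability vector $w_1$. In round $t$:
>
> 1. Choose $j_t$ maximizing the *edge* $w_t\cdot a_j$, and call the maximum $r_t$.
> 2. Set $\alpha_t=\frac\nu2\ln\frac{1+r_t}{1-r_t}$.
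> 3. Set $w_{t+1}(i)\propto w_t(i)e^{-\alpha_ta_{j_t}(i)}$.
>
> After $T$ rounds, output the sign of $\sum_{t\le T}\alpha_th_{j_t}$.

The *margin* of the output is $\mu_T=\min_i\sum_{t\le T}\alpha_ta_{j_t}(i)\big/\sum_{t\le T}\alpha_t$. Let $\rho$ be the largest margin of any weighted vote.

### 1.2 The effect of a fixed step is only partly understood

#### 1.2.1 The regret analysis stops short of the maximum

Rudin, Daubechies and Schapire (2004) showed that $\mu_T$ need not tend to $\rho$ when $\nu=1$. For general steps and uniform $w_1$, the analysis of multiplicative weights gives

$$\mu_T\ \ge\ \rho-\frac{\ln m+\frac12\sum_{t\le T}\alpha_t^2}{\sum_{t\le T}\alpha_t}.\tag{1}$$

See Freund and Schapire (1999) and Freund, Grigas and Mazumder (2013). If the steps are bounded below, the quadratic term never disappears. Accordingly, Zhang and Yu (2005) obtain the asymptotic margin $\rho-\alpha$ for a constant step $\alpha$, and Telgarsky (2013) obtains $\rho(1-\nu/2)$ for $\alpha_t=\nu r_t$.

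Sign descent is in the same position. Nacson et al. (2019) and Fan, Schmidt and Thrampoulidis (2025) reach the maximum margin by letting the steps tend to zero, at rate $O(\log T/\sqrt T)$.

This leaves the following problem. *Does boosting attain the maximum margin at some fixed positive shrinkage, or only in the limit of vanishing steps?*

#### 1.2.2 Our view: the vote is a time average, so the weights need not settle

With a fixed step the weights oscillate forever, which seems to force a bias. Belanich and Ortiz (2012) suggest another way to look at such oscillation. They observe that the normalized vote is a time average along the orbit of the weights, and they study that average on a trapping set. They deliberately leave margin maximization aside.

We apply their idea to the deficit $\rho-\mu_T$. On a suitable trapping set, the deficit is bounded by the time average of increments of a bounded function. Such an average tends to zero along every orbit, periodic or not.

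### 1.3 Our contributions

Below a threshold that depends only on the data, the quadratic term in (1) can be removed (Theorem 1). For AdaBoost with fixed shrinkage and uniform initial weights, Theorem 2 gives

$$\rho-\frac{2\ln m+1}{\nu\rho T}\ \le\ \mu_T\ \le\ \rho\qquad\text{for every }T.$$

Theorem 3 extends exactness to normalized steepest descent in any polyhedral norm, with momentum and with the logistic or cross-entropy loss.

We then find the limits of the phenomenon. The threshold can be exponentially small, so no single $\nu$ serves all samples (Theorem 4). For randomly perturbed real-valued hypotheses it is inverse-polynomial (Theorem 5). For several common norms, including the spectral norm, no threshold exists (Theorems 6 and 7).

### 1.4 Overview

Section 2 fixes notation. Section 3 constructs the trapping set, and Section 4 proves exactness. Section 5 studies the threshold and Section 6 treats other norms. Section 7 has closing remarks. Further related work is discussed in the Appendix.

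## 2 Preliminaries and notation

Let $A\in[-1,1]^{m\times n}$ have columns $a_j$, and let $\Delta_m$ be the probability simplex. Put $r(w)=\max_jw\cdot a_j$. By the minimax theorem,

$$\rho=\max_{\lambda\in\Delta_n}\min_i(A\lambda)(i)=\min_{w\in\Delta_m}r(w).$$

Define the set of hardest distributions, and the divergence from it, by

$$W=\{w\in\Delta_m:r(w)=\rho\},\qquad\Phi(w)=\min_{v\in W}\mathrm{KL}(v\|w).$$

The next condition is used only for AdaBoost's own step rule. A binary class produces finitely many columns, so it covers infinite classes too.

**Condition 1 (Binary Weak Learning).** The entries of $A$ are $\pm1$, every column contains a $-1$, and $\rho>0$.

Under Condition 1, the uniform distribution shows that $\rho\le1-2/m$.

We use three standard inequalities.

- *Pinsker:* $\mathrm{KL}(v\|w)\ge\frac12\|v-w\|_1^2$.
- *Hoeffding:* $-\ln\sum_iw(i)e^{-\alpha b(i)}\ge\alpha\,w\cdot b-\alpha^2/2$ for $b\in[-1,1]^m$.
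- *Csiszár (1975):* if $w$ is positive and $v$ minimizes $\mathrm{KL}(\cdot\|w)$ on a compact convex subset of $\Delta_m$, then $\mathrm{KL}(v'\|w)\ge\mathrm{KL}(v'\|v)+\mathrm{KL}(v\|w)$ for all $v'$ in that subset.

**Definition 1 (Tight and Slack Columns).** Column $j$ is *tight* if $v\cdot a_j=\rho$ for all $v\in W$, and *slack* otherwise. A number $\delta\in(0,1]$ is a *gap* if some $w^*\in W$ satisfies $w^*\cdot a_j\le\rho-\delta$ for all slack $j$.

A gap exists. For each slack column pick a point of $W$ where its edge is below $\rho$, and average these points. If no column is slack, any $w^*\in W$ will do. From now on we fix a gap $\delta$ and its witness $w^*$.

**Definition 2 (Safe Step).** A number $\eta>0$ is *safe* if $\eta\le\delta^2/30$ and

$$r(w)\le\rho+\tfrac32\eta\quad\Longrightarrow\quad\Phi(w)\le\delta^2/15.$$

Every positive number smaller than a safe one is safe.

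**Lemma 1 (Safe Steps Exist).** *Every $A$ has a safe $\eta$. If its entries are $\pm1$, then $\eta=(m+1)^{-2m-4}/30$ is safe for a suitable gap.*

*Proof.* Consider the polyhedron $P=\{(w,z):w\in\Delta_m,\ z\ge r(w)\}$. Choose $\Gamma\in(0,1]$ so that every vertex has $z=\rho$ or $z\ge\rho+\Gamma$. We show that $\eta=\Gamma\delta^2/30$ is safe.

Suppose $r(w)\le\rho+\frac32\eta$. The point $(w,r(w))$ is a convex combination of vertices plus a nonnegative multiple of $(0,1)$. The vertices with $z>\rho$ receive total weight $\kappa\le(r(w)-\rho)/\Gamma\le\delta^2/20$. Hence $w\ge(1-\kappa)v$ coordinatewise for some $v\in W$, and $\Phi(w)\le-\ln(1-\kappa)\le\delta^2/19$.

Now let the entries be $\pm1$, and put $D=(m+1)^{(m+1)/2}$. Each vertex solves a nonsingular system of order $m+1$ with coefficients in $\{0,\pm1\}$ and integer right side. By Cramer's rule and Hadamard's inequality, its coordinates have a common denominator at most $D$. Since $\rho$ is the height of a vertex, we may take $\Gamma=D^{-2}$.

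The set $W\times\{\rho\}$ is a face of $P$. Choose at most $m$ vertices of $W$ that span its affine hull. For a slack column, $\rho-v\cdot a_j$ is nonnegative at all these vertices and positive at one, where it is at least $1/D$. Their average therefore witnesses the gap $\delta=1/(mD)$. Finally, $\Gamma\delta^2=m^{-2}D^{-4}\ge(m+1)^{-2m-4}$. ∎

## 3 Boosting with short steps as a dynamical system

### 3.1 Orbits and secondary quantities

We allow a mixture of columns in each round. An *orbit* consists of a positive $w_1\in\Delta_m$, steps $\alpha_t>0$ and mixtures $q_t\in\Delta_n$, with

$$b_t=Aq_t,\qquad w_{t+1}(i)=w_t(i)e^{-\alpha_tb_t(i)}/Z_t,$$

where $Z_t$ normalizes. The vote is the time average $\lambda_T$:

$$S_T=\sum_{t\le T}\alpha_t,\qquad\lambda_T=\frac1{S_T}\sum_{t\le T}\alpha_tq_t,\qquad\mu_T=\min_i(A\lambda_T)(i).$$

Let $s_t=\alpha_t\sum_{j\text{ slack}}q_t(j)$ be the weight given to slack columns in round $t$. Let $K=\max_i\ln(1/w_1(i))$, so that $K=\ln m$ for the uniform start.

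Put $u_t=-\ln w_1+\sum_{k<t}\alpha_kb_k$, and define

$$F(u)=-\ln\sum_ie^{-u(i)},\qquad G(v,u)=v\cdot u+\sum_iv(i)\ln v(i),\qquad F_W(u)=\min_{v\in W}G(v,u).$$

Then $F(u_1)=0$, $F(u_{t+1})-F(u_t)=-\ln Z_t$, and $w_t(i)=e^{F(u_t)-u_t(i)}$. Consequently

$$G(v,u_t)=F(u_t)+\mathrm{KL}(v\|w_t),\qquad F_W(u_t)=F(u_t)+\Phi(w_t).\tag{2}$$

Since $F(u)\le\min_iu(i)$, we also have

$$S_T\mu_T\ge F(u_{T+1})-K.\tag{3}$$

### 3.2 A trapping set

Fix a safe $\eta$ and let $\Omega=\{w:\Phi(w)\le\delta^2/10\}$.

**Condition 2 (Nearly Optimal Weak Learner).** If $q_t(j)>0$, then $w_t\cdot a_j\ge r(w_t)-\eta$.

**Condition 3 (Short Steps).** (a) In every round, $-\ln Z_t\ge\alpha_t(w_t\cdot b_t-\eta/2)$. (b) If $w_t\in\Omega$, then $\alpha_t\le\eta$.

By Hoeffding's inequality, Condition 3 holds whenever all steps are at most $\eta$. The weaker form accommodates AdaBoost, whose early steps may be long.

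**Lemma 2 (The Set $\Omega$ Traps the Orbit).** *Suppose Conditions 2 and 3 hold. Let $\tau\le\infty$ be the first round with $r(w_\tau)\le\rho+\frac32\eta$.*

1. *For $t<\tau$, we have $F(u_{t+1})\ge F(u_t)+\alpha_t\rho$ and $\mathrm{KL}(w^*\|w_{t+1})\le\mathrm{KL}(w^*\|w_t)-\delta s_t$.*
2. *For $t\ge\tau$, we have $w_t\in\Omega$.*

*Proof.* Conditions 2 and 3(a) give $-\ln Z_t\ge\alpha_t(r(w_t)-\frac32\eta)$. For every $v\in\Delta_m$,

$$\mathrm{KL}(v\|w_{t+1})-\mathrm{KL}(v\|w_t)=\alpha_tv\cdot b_t+\ln Z_t.$$

Part 1 follows because $\alpha_tw^*\cdot b_t\le\alpha_t\rho-\delta s_t$.

Taking $v\in W$ to attain $\Phi(w_t)$ gives

$$\Phi(w_{t+1})\le\Phi(w_t)+\alpha_t\big(\rho+\tfrac32\eta-r(w_t)\big).$$

Safety gives $w_\tau\in\Omega$. Suppose $w_t\in\Omega$. If $r(w_t)>\rho+\frac32\eta$, then $\Phi$ does not increase. Otherwise safety, Condition 3(b) and $r(w_t)\ge\rho$ give $\Phi(w_{t+1})\le\delta^2/15+\frac32\eta^2\le\delta^2/10$. ∎

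## 4 Convergence to the maximum margin

### 4.1 The deficit telescopes on the trapping set

A step on a tight column raises $F_W$ by exactly $\alpha_t\rho$, with no second-order loss. The difficulty is that slack columns can still be selected inside $\Omega$. When $W$ is not a single point, a slack column may have the largest edge on part of $W$, however small $\eta$ is. We pay for these rounds with the function

$$V(w)=\mathrm{KL}(w^*\|w)-\Phi(w)\ \ge\ 0,$$

which steps on tight columns leave unchanged.

**Lemma 3 (Only Slack Columns Cost Anything).** *Suppose Conditions 2 and 3 hold and $w_t\in\Omega$. Then*

$$F_W(u_{t+1})\ge F_W(u_t)+\alpha_t\rho-\tfrac\delta2s_t,\qquad V(w_{t+1})\le V(w_t)-\tfrac\delta2s_t.$$

*Proof.* Let $h=\alpha_t\sum_{j\text{ slack}}q_t(j)a_j$, so that $\|h\|_\infty\le s_t\le\eta$. Tight columns have edge $\rho$ throughout $W$. Therefore

$$F_W(u_{t+1})=(\alpha_t-s_t)\rho+F_W(u_t+h).$$

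Let $v\in W$ attain $\Phi(w_t)$. For any $v'\in W$, equation (2) and the inequalities of Csiszár and Pinsker give

$$\begin{aligned}G(v',u_t+h)&\ge F_W(u_t)+\tfrac12\|v'-v\|_1^2+v\cdot h-s_t\|v'-v\|_1\\&\ge F_W(u_t)+v\cdot h-\tfrac12s_t^2.\end{aligned}$$

Since $w_t\in\Omega$, Pinsker's inequality gives $\|v-w_t\|_1\le\delta/\sqrt5$. Condition 2 then yields $v\cdot h\ge s_t(\rho-\eta-\delta/\sqrt5)$. Hence

$$F_W(u_{t+1})-F_W(u_t)\ge\alpha_t\rho-s_t\big(\tfrac32\eta+\delta/\sqrt5\big).$$

The bracket is at most $\delta(1/20+1/\sqrt5)<\delta/2$, which proves the first claim.

By (2), $V(w_t)=G(w^*,u_t)-F_W(u_t)$. The first term increases by $\alpha_tw^*\cdot b_t\le\alpha_t\rho-\delta s_t$. The second claim follows. ∎

**Theorem 1 (Short Steps Incur No Bias).** *Let $A\in[-1,1]^{m\times n}$, let $\eta$ be safe, and suppose Conditions 2 and 3 hold. Then*

$$\mu_T\ge\rho-\frac{2K+1}{S_T}\quad\text{for every }T,\qquad\text{and}\qquad\sum_{t=1}^\infty s_t\le\frac{2K}\delta.$$

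*Proof.* Note that $\mathrm{KL}(w^*\|w_1)\le K$. If $T<\tau$, Lemma 2 gives $F(u_{T+1})\ge\rho S_T$ and $\sum_{t\le T}s_t\le K/\delta$, and (3) finishes this case.

Let $T\ge\tau$, and write $K'=\mathrm{KL}(w^*\|w_\tau)$. Lemmas 2 and 3 give

$$\delta\sum_{t<\tau}s_t\le K-K',\qquad\frac\delta2\sum_{t=\tau}^Ts_t\le V(w_\tau)\le K'\le K.$$

This proves the bound on $\sum_ts_t$.

We also have $F_W(u_\tau)\ge F(u_\tau)\ge\rho S_{\tau-1}$. Summing the first inequality of Lemma 3 therefore gives $F_W(u_{T+1})\ge\rho S_T-K$. Since $w_{T+1}\in\Omega$, equation (2) gives $F(u_{T+1})\ge\rho S_T-K-1$. Now apply (3). ∎

Theorem 1 covers constant steps $\alpha\le\eta$ and, when $\rho>0$, the steps $\nu r_t$ with $\nu\le\eta$. The theorem itself does not require $\rho>0$. So in any finite zero-sum game, the best responses to multiplicative weights with a small constant learning rate average to an $O(1/T)$-optimal strategy.

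### 4.2 AdaBoost with fixed shrinkage maximizes the margin

**Theorem 2 (A Fixed Shrinkage Suffices).** *Suppose Condition 1 holds, $\eta$ is safe, and $0<\nu\le\eta(1-\rho)/2$. For every positive $w_1$ and every way of breaking ties, Optimal AdaBoost with shrinkage $\nu$ has these properties.*

1. *For every $T$, $\ 0\le\rho-\mu_T\le(2K+1)/(\nu\rho T)$.*
2. *Slack hypotheses are selected in at most $2K/(\delta\nu\rho)$ rounds.*
3. *The weights $w_t$ do not converge.*

*In particular, any $\nu\le(m+1)^{-2m-5}/30$ works for all such samples of size $m$.*

*Proof.* Condition 2 is immediate, and $\rho\le r_t<1$.

For Condition 3(a), the normalizer after a step $\alpha$ is $\cosh\alpha-r_t\sinh\alpha$, and $\alpha_t=\nu\operatorname{artanh}r_t$. Hence

$$-\ln Z_t=\int_0^{\alpha_t}\tanh(\operatorname{artanh}r_t-\alpha)\,d\alpha\ \ge\ \alpha_t\tanh\big((1-\nu)\operatorname{artanh}r_t\big)\ \ge\ \alpha_t(1-\nu)r_t.\tag{4}$$

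The last step uses concavity of $\tanh$ on $[0,\infty)$. Since $\nu\le\eta/2$, Condition 3(a) holds.

For Condition 3(b), we bound the weighted error $\epsilon_t=(1-r_t)/2$ away from zero on $\Omega$. Let $w_t\in\Omega$, let $v\in W$ attain $\Phi(w_t)$, and let $E$ be the set of mistakes of $h_{j_t}$. Then $w_t(E)=\epsilon_t$ and $v(E)\ge(1-\rho)/2$. The log-sum inequality, applied to $E$ and its complement, gives

$$\tfrac1{10}\ge\mathrm{KL}(v\|w_t)\ge v(E)\ln(1/\epsilon_t)-\ln2.$$

Thus $\ln(1/\epsilon_t)\le2/(1-\rho)$, and $\alpha_t\le\frac\nu2\ln(1/\epsilon_t)\le\nu/(1-\rho)\le\eta$.

Parts 1 and 2 now follow from Theorem 1 and $\alpha_t\ge\nu\rho$.

For Part 3, round $t$ multiplies the odds of $E$ by $e^{2\alpha_t}\ge e^{2\nu\rho}$, and $\epsilon_t<1/2$. Convergence of $w_t$ would therefore force $\epsilon_t\to0$, that is, $r_t\to1$. Then (3) and (4) would give $\liminf\mu_T\ge1-\nu>\rho$, which is impossible.

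The final claim follows from Lemma 1 and $1-\rho\ge2/m$. ∎

**Corollary 1 (The Classifier Converges).** *In Theorem 2, the distance from $\lambda_T$ to the set of maximum-margin votes is $O(1/T)$. If that set is a single point $\lambda^*$, the classifier converges at every $x$ with $\sum_j\lambda^*(j)h_j(x)\ne0$. If almost every $x$ has this property, the generalization error converges too. These limits do not depend on $\nu$, $w_1$ or tie-breaking.*

*Proof.* By Hoffman (1952), the distance to the solution set of a feasible linear system is at most a constant times the largest violation. Apply this to $\{\lambda\in\Delta_n:A\lambda\ge\rho\mathbf 1\}$. The rest follows from continuity of the sign away from zero and dominated convergence, as in Belanich and Ortiz (2012). ∎

**Remark 1.** The proof of Part 1 of Theorem 2 allows $\nu$ to vary below the threshold, and it may be started at any round. Hence $\nu_t=1/\ln(t+2)$ gives $\rho-\mu_T=O(\log T/T)$ without knowledge of the threshold. The implied constant then depends on the sample.

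### 4.3 Sign descent, momentum and other losses

Let $z_1,\dots,z_m$ be signed examples in a finite-dimensional normed space, scaled so that $\|z_i\|_*\le1$ in the dual norm. The margin of $\theta\neq0$ is $\min_i\langle z_i,\theta\rangle/\|\theta\|$. Assume that its maximum $\rho$ is positive. Let $L$ be one of the losses

$$\sum_ie^{-\langle z_i,\theta\rangle}\qquad\text{or}\qquad\sum_I\ln\Big(1+\sum_{i\in I}e^{-\langle z_i,\theta\rangle}\Big),$$

where $I$ ranges over a partition of the indices. Singletons give the logistic loss. Taking one block per training point and one index per wrong label gives multiclass cross-entropy.

*Normalized steepest descent* with constant step $\alpha$ is

$$\theta_{t+1}=\theta_t+\alpha d_t,\qquad d_t\in\arg\max_{\|d\|\le1}\langle M_t,d\rangle,\qquad M_t=-\sum_{k=0}^{t-1}c_k\nabla L(\theta_{t-k}).\tag{5}$$

Here $c_0=1$ and $0\le c_k\le C\beta^k$ for some $\beta<1$. For the $\ell_\infty$ norm this includes full-batch sign descent, Signum, and Lion without weight decay.

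**Theorem 3 (Polyhedral Norms Are Exact at a Constant Step).** *If the unit ball is a polytope, there is $\alpha_0>0$ such that for every $\alpha\in(0,\alpha_0]$ and every $\theta_1$, the margin of $\theta_T$ is $\rho-O(1/T)$.*

*Proof.* Let $e_j$ be the vertices of the unit ball, and put $A_{ij}=\langle z_i,e_j\rangle$. This matrix has value $\rho$. Let $\eta$ be safe for it.

Write $-\nabla L(\theta)=\sum_i\omega_\theta(i)z_i$. Here $\omega_\theta(i)$ is $e^{-\langle z_i,\theta\rangle}$, divided for the second loss by $1+\sum_{i'\in I}e^{-\langle z_{i'},\theta\rangle}$, where $I$ is the block of $i$. Moving $\theta$ a distance $s$ changes each $\omega_\theta(i)$ by a factor in $[e^{-2s},e^{2s}]$.

It follows that $M_t=\sum_i\omega_{\theta_t}(i)f_t(i)z_i$, where

$$1\le\sum_{k<t}c_ke^{-2k\alpha}\le f_t(i)\le\sum_{k<t}c_ke^{2k\alpha}.$$

The ratio of any two of the numbers $f_t(i)$ is at most $1+\xi$, where $\xi=\sum_kC\beta^k(e^{2k\alpha}-e^{-2k\alpha})$. Since $\xi\to0$ as $\alpha\to0$, we can choose $\alpha_0\le\eta$ so that $\xi\le\eta/3$ and $\xi+e^{2\alpha}-1\le\rho/2$ whenever $\alpha\le\alpha_0$.

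Let $\bar w_t$ and $\tilde w_t$ be the probability vectors proportional to $\omega_{\theta_t}$ and to $\omega_{\theta_t}f_t$. Then $\|\bar w_t-\tilde w_t\|_1\le\xi$. We can write $d_t=\sum_jq_t(j)e_j$ with $q_t$ supported on the maximizers of $\tilde w_t\cdot a_j$. In particular, $\bar w_t\cdot b_t\ge\rho-\xi$. Integrating the gradient along the step gives

$$L(\theta_t)-L(\theta_{t+1})\ge\alpha\|\omega_{\theta_t}\|_1\big(\rho-\xi-(e^{2\alpha}-1)\big)\ge\tfrac12\alpha\rho\|\omega_{\theta_t}\|_1.$$

Since $L\ge0$, we get $\omega_{\theta_t}\to0$. So the denominators for the second loss tend to $1$.

Put $w_t(i)\propto e^{-\langle z_i,\theta_t\rangle}$. This is an orbit in the sense of Section 3, and $\|w_t-\bar w_t\|_1\to0$. From some round $t_0$ on, $\|w_t-\tilde w_t\|_1\le\eta/2$, so Condition 2 holds. Condition 3 holds because $\alpha\le\eta$. Theorem 1, started at $t_0$, gives $\min_i\langle z_i,\theta_T\rangle\ge\rho\alpha T-O(1)$. Finally, $\|\theta_T\|\le\alpha T+O(1)$. ∎

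## 5 The size of the threshold

### 5.1 The threshold can be exponentially small

**Theorem 4 (No Shrinkage Serves All Samples).** *For each odd $k\ge1$ there is a matrix with $m=6k+9$ rows that satisfies Condition 1, has $\rho>1/3$, and has the following property. For every $\nu\in[2^{1-k},1]$, some positive $w_1$ gives $\mu_T\le1/3$ for all $T$.*

*Moreover, for every $\nu\in(0,1]$ the same failure occurs on some sample with uniform initial weights.*

*Proof.* We first build a small game whose value is extremely close to $1/3$.

Call a square $0/1$ matrix $B$ *balanced with value $f$* if $\pi^\top B=f\mathbf 1^\top$ and $B\chi=f\mathbf 1$ for positive rational probability vectors $\pi,\chi$. The entrywise complement $\bar B$ is then balanced with value $1-f$. A block-diagonal sum of balanced matrices with values $f,f'>0$ is balanced with value $(1/f+1/f')^{-1}$: weight the blocks in proportion to $1/f$ and $1/f'$. So $R(B)=\overline{B\oplus[1]}$ has one more row than $B$, and value $1/(1+f)$.

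Let $B_1=[1]$ and $B_{l+1}=R(B_l)$. The value of $B_l$ is the Fibonacci ratio $x_l=\mathrm{Fib}_l/\mathrm{Fib}_{l+1}$. Put $B=B_{k+1}\oplus R(\bar B_{k+1})$. It has $2k+3$ rows. By Cassini's identity, its value $f$ satisfies

$$\frac1f=(1+x_k)+(2-x_{k+1})=3+\frac1{\mathrm{Fib}_{k+1}\mathrm{Fib}_{k+2}}\in(3,\,3+2^{-k}].$$

*The sample.* Take three groups of examples, each indexed by the rows of $B$. There are three *basic* hypotheses, each wrong on exactly one whole group. For each column of $B$ there is also an *extra* hypothesis, which in all three groups is wrong where that column has a $1$. Voting over the extra hypotheses with weights $\chi$ gives margin $1-2f>1/3$. A vote over basic hypotheses gives one of them weight at least $1/3$, so its margin is at most $1/3$. It therefore suffices to find an orbit that never selects an extra hypothesis.

*The orbit.* Let the conditional weights in each group be $\pi$. Basic steps preserve this. Every extra hypothesis then has error $f$, and the best basic hypothesis has error equal to the smallest group weight.

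By the intermediate value theorem, some $s>1$ satisfies $s^3=(s+s^2)^\nu$. Start with group weights proportional to $(1,s,s^2)$. Since $s^3>2^\nu$,

$$1+s+s^2\ge3s>3+\nu\ln2>3+2^{-k}\ge1/f.$$

So the smallest group weight is strictly below $f$, and the first basic hypothesis is selected. The update multiplies the relative weight of its group by $(s+s^2)^\nu=s^3$. The new group weights are proportional to $(s^2,1,s)$, and the argument repeats forever.

*Uniform initial weights.* Given $\nu$, choose an odd $k$ with $2^{1-k}\le\nu$. Write the sorted group weights as proportional to $(1,e^x,e^{x+y})$. Near the cycle the update is

$$(x,y)\mapsto\big(y,\ -(1-\nu)x-y+\nu\ln(1+e^y)\big).$$

At $x=y=\ln s$, its Jacobian has characteristic polynomial $X^2+\big(1-\frac{\nu s}{1+s}\big)X+(1-\nu)$. Both roots lie inside the unit circle, because $0\le1-\nu<1$ and $0<1-\frac{\nu s}{1+s}<2-\nu$. The cycle is therefore asymptotically stable.

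Hence all sufficiently close group weights also keep the smallest weight below $f$ forever. Choose rational ones, and replicate each example in proportion to its weight. This changes neither $\rho$ nor the selected hypotheses, and it makes the initial weights uniform. ∎

### 5.2 A random perturbation makes it polynomial

**Theorem 5 (Smoothed Threshold).** *Let $m,n\ge2$, $N=\max(m,n)$ and $\sigma,\zeta\in(0,1]$. Obtain $A$ by adding independent $\mathcal N(0,\sigma^2)$ noise to the entries of a fixed matrix. With probability at least $1-\zeta$ the following holds: if the entries of $A$ lie in $[-1,1]$, then $(\zeta\sigma/(8N^3))^{19}$ is safe for a suitable gap.*

*Proof.* We first bound the $\ell_1$-diameter of $W(s)=\{w:r(w)\le\rho+s\}$.

Let $\xi$ be the mean of the noise in row $i$. It has density at most $\sqrt N/\sigma$, and it is independent of the other rows and of the centered noise in row $i$. Condition on those. Then $r(w)=r_0(w)+\xi w(i)$, and the value $\phi(\xi)$ of the game is concave with slopes in $[0,1]$.

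For $w\in W(s)$ and $a>0$ we have $\phi(\xi\pm a)\le\phi(\xi)+s\pm aw(i)$. So $w(i)$ ranges over an interval of length at most

$$\big(2s+2\phi(\xi)-\phi(\xi+a)-\phi(\xi-a)\big)/a.$$

The second difference is the convolution of $(a-|\cdot|)_+$ with the measure $-\phi''$, whose mass is at most $1$. Its integral is therefore at most $a^2$. The expected length is thus at most $2s/a+a\sqrt N/\sigma$. Taking $a=\sqrt s$ and summing over $i$ gives

$$\mathbb E\operatorname{diam}W(s)\le3N^2\sqrt s/\sigma.\tag{6}$$

The same bound holds for the column player and for submatrices. Letting $s\to0$ shows that all their optimal strategies are almost surely unique.

Put $\kappa=\zeta\sigma/(8N^3)\le1/64$. Superscripts $-j$ and $-i$ denote values and optimal strategies after deleting column $j$ or row $i$. Consider the following events.

- (a) $|w^{-j}\cdot a_j-\rho^{-j}|>\kappa$ for all $j$.
- (b) $|(A\lambda^{-i})(i)-\rho^{-i}|>\kappa$ for all $i$.
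- (c) For all $i$, the $2\kappa^5$-optimal votes in the game without row $i$ form a set of diameter at most $\sqrt{2\kappa^5}/\kappa\le\kappa/2$.
- (d) $\operatorname{diam}W(\kappa^{18})\le\kappa^8$.

In (a) and (b), the inner product is conditionally Gaussian with standard deviation at least $\sigma/\sqrt N$. So each inequality fails with probability at most $N\kappa/\sigma$. By (6) and Markov's inequality, each diameter bound fails with probability at most $3N^2\kappa/\sigma$. The total failure probability is at most $8N^3\kappa/\sigma=\zeta$.

Assume (a)–(d) and bounded entries. Deleting a slack column leaves $w^*$ locally optimal, hence optimal by convexity. So (a) shows that $\delta=\kappa$ is a gap.

Suppose $0<w^*(i)<\kappa^5$. Deleting this coordinate and renormalizing shows that $\rho\le\rho^{-i}\le\rho+2\kappa^5$. The optimal vote $\lambda^*$ is then $2\kappa^5$-optimal without row $i$. It also satisfies $(A\lambda^*)(i)=\rho$, by complementary slackness. Now (c) gives $|(A\lambda^{-i})(i)-\rho^{-i}|\le\kappa/2+2\kappa^5\le\kappa$, contradicting (b).

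Thus every nonzero coordinate of $w^*$ is at least $\kappa^5$. By (d), each $w\in W(\kappa^{18})$ satisfies $w\ge(1-\kappa^3)w^*$. Hence $\Phi(w)\le2\kappa^3\le\kappa^2/15$, and $\kappa^{19}$ is safe. ∎

## 6 Norms that are not polyhedral

For other norms, the oscillation can leave a trace in the time average. In this section $L$ is the exponential loss. Our counterexamples have two examples $c\pm e$, which we do not normalize, since scaling the data only rescales the step. Put $g(x)=c+xe$. Then

$$-\nabla L(\theta_t)=L(\theta_t)\,g(x_t),\qquad x_t=-\tanh y_t,\qquad y_t=\langle\theta_t,e\rangle.$$

### 6.1 Muon misses the maximum margin

Idealized *Muon* is iteration (5) for the spectral norm, with $c_k=\beta^k$ and $d_t=UV^\top$ for a singular value decomposition $M_t=U\Sigma V^\top$. The decomposition may be full or compact.

**Theorem 6 (Muon Is Biased at a Constant Step).** *Let $g(x)=\begin{pmatrix}1+x/2&x\\0&x\end{pmatrix}$. The examples $g(\pm1)$ have maximum spectral margin $1$. If $\alpha>0$ and $\beta e^{3\alpha}<1$, then from every starting point the margin of Muon has upper limit at most*

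$$(1+\kappa^2)^{-1/2}<1,\qquad\text{where }\kappa=\tfrac1{12}(1-\beta e^{3\alpha})\tanh(\alpha/4).$$

*Proof.* The unnormalized margin of $\theta$ is $\theta_{11}-|\langle\theta,e\rangle|$. So $\rho=1$, attained at $\operatorname{diag}(1,-1/2)$.

For $|x|\le1$, put $h=1+x/2+|x|$ and $N=\sqrt{h^2+x^2}\le3$. The squared nuclear norm of $g(x)$ is $\|g(x)\|_F^2+2|\det g(x)|=N^2$. Its orthogonal polar factor is

$$d(x)=\frac1N\begin{pmatrix}h&x\\-x&h\end{pmatrix}\ \text{ if }x>0,\qquad d(x)=\frac1N\begin{pmatrix}h&x\\x&-h\end{pmatrix}\ \text{ if }x<0.$$

Indeed, these matrices are orthogonal and have inner product $N$ with the invertible matrix $g(x)$. At $x=0$ the direction is $\operatorname{diag}(1,s)$ with $s\in\{0,\pm1\}$. In all cases

$$d(x)_{21}\le-|x|/3,\qquad|\langle d(x),e\rangle|\ge1/2.\tag{7}$$

Write $L_t=L(\theta_t)$ and $\Lambda_t=\sum_{k<t}\beta^kL_{t-k}$. Then $M_t=\Lambda_tg(\tilde x_t)$ with $|\tilde x_t|\le1$ and

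$$\Lambda_t\tilde x_t=\beta\Lambda_{t-1}\tilde x_{t-1}+L_tx_t.$$

Since $L_{t-1}\le e^{3\alpha}L_t$, we have $L_t\ge(1-\beta e^{3\alpha})\Lambda_t$. Therefore $|\tilde x_t|+|\tilde x_{t-1}|\ge(1-\beta e^{3\alpha})|x_t|$.

By (7), $|y_{t+1}-y_t|\ge\alpha/2$, so $|x_t|+|x_{t+1}|\ge\tanh(\alpha/4)$. The time average of $|\tilde x_t|$ thus has lower limit at least $3\kappa$. Using (7) again, $\liminf|(\theta_T)_{21}|/(\alpha T)\ge\kappa$.

Finally, $|(\theta_T)_{11}|\le\alpha T+O(1)$, and the margin of $\theta$ is at most $|\theta_{11}|/\sqrt{\theta_{11}^2+\theta_{21}^2}$. ∎

### 6.2 Putting everything together: the $p$-norms

**Theorem 7 (Which $p$-Norms Are Exact).** *Consider iteration (5) without momentum.*

1. *Take an entrywise $p$-norm with $p\in[1,2]\cup\{\infty\}$, or a Schatten $p$-norm with $p\in(1,2]$. On every separable sample, all sufficiently small constant steps give margin $\rho-O(1/T)$ from every start.*
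2. *For every other $p\in[1,\infty]$ in either family, there is a separable sample of two examples on which the margin has upper limit below $\rho$, for every $\alpha>0$ and almost every start. For the spectral norm, directions are chosen as in Section 6.1.*

*Proof of Part 1.* The entrywise cases $p=1,\infty$ are Theorem 3. For $1<p\le2$ the result is essentially known (Ji and Telgarsky 2021; Wang et al. 2023), and we include the short dual argument.

In both families the dual norm satisfies the smoothness inequality of Ball, Carlen and Lieb (1994):

$$\|g+h\|_*^2\le\|g\|_*^2+2\|g\|_*\langle d,h\rangle+\|h\|_*^2/(p-1),$$

where $d$ is the unit vector with $\langle d,g\rangle=\|g\|_*$.

Let $w_t(i)\propto e^{-\langle z_i,\theta_t\rangle}$ and $g_t=\sum_iw_t(i)z_i$, so that $\|g_t\|_*\ge\rho$. Apply the inequality with $g=g_t$ and $h=g_{t+1}-g_t$, and use $2\|g_t\|_*\|g_{t+1}\|_*\le\|g_t\|_*^2+\|g_{t+1}\|_*^2$. This gives

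$$\langle g_{t+1},d_t\rangle\ge\rho-\frac{\|w_{t+1}-w_t\|_1^2}{2\rho(p-1)}.$$

If $\alpha\le\rho(p-1)$, Pinsker's inequality now yields

$$\ln L(\theta_t)-\ln L(\theta_{t+1})=\alpha\langle g_{t+1},d_t\rangle+\mathrm{KL}(w_{t+1}\|w_t)\ge\alpha\rho.$$

Hence $\min_i\langle z_i,\theta_T\rangle\ge-\ln L(\theta_T)\ge\rho\alpha T-O(1)$, while $\|\theta_T\|\le\alpha T+O(1)$.

*Proof of Part 2.* The spectral norm is Theorem 6 with $\beta=0$.

In the two remaining cases, $N(x)=\|g(x)\|_*$ will be even. Then $\rho=N(0)$, and every maximum-margin unit vector is a steepest direction for $g(0)$. Write $d(x)$ for the steepest direction at $g(x)$. For $y_t\ne0$,

$$y_{t+1}=y_t-\alpha\psi(y_t),\qquad\psi(y)=N'(\tanh y).$$

In both cases this map is analytic and nonconstant on each half-line. So only countably many values of $y_1$ ever lead to $0$, and we exclude them.

In each case we show that $|x_t|$ exceeds a positive constant on a set of rounds of positive lower density. We also give a linear functional $\ell$ that vanishes on the steepest directions for $g(0)$, with $\ell(d(x))$ continuous and positive for $0<|x|\le1$. These two facts imply $\liminf\ell(\theta_T)/\|\theta_T\|>0$. No limit direction is then optimal, and compactness proves the claim.

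*The case $2<p<\infty$.* Take $g(x)=(1,1+x,1-x,x)$, placed on a diagonal in the Schatten case. With $\gamma=1/(p-1)\in(0,1)$,

$$d(x)=N(x)^{-\gamma}\big(1,\ (1+x)^\gamma,\ (1-x)^\gamma,\ \operatorname{sign}(x)|x|^\gamma\big).$$

The functional $\ell(\theta)=2\theta(1)-\theta(2)-\theta(3)$ works, by strict concavity of $s\mapsto s^\gamma$.

The function $\psi$ is odd, continuous, nondecreasing and bounded, and $\psi(y)/y\to\infty$ as $y\downarrow0$. Let $\bar y$ be the least positive root of $H(y)=\alpha\psi(y)-y$. On $(0,\bar y)$ we have $0<H(y)\le\bar y-y$. Since $H(0)=0$, the maximum $y^+$ of $H$ on $[0,\bar y]$ is less than $\bar y$.

If $0<|y_t|<\bar y$, then $|y_{t+1}|=H(|y_t|)\in(0,y^+]$. Near zero we have $H(y)\ge y$, and on the rest of $(0,y^+]$ the function $H$ has a positive lower bound. Hence $\inf_t|y_t|>0$.

*The Schatten case $p=1$.* Take

$$g(x)=\begin{pmatrix}1+x&x&0&0\\0&0&1-x&-x\end{pmatrix},\qquad\ell(\theta)=\theta_{12}+\theta_{24}.$$

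The rows are orthogonal, so $N(x)=\sqrt{(1+|x|)^2+x^2}$. For $x\ne0$, the direction $d(x)$ is the longer row, normalized, with the other row zero. Thus $\ell(d(x))=|x|/N(x)$. The steepest directions for $g(0)$ have zero second and fourth columns, so $\ell$ vanishes on them.

Finally, $|N'(x)|=(1+2|x|)/N(x)\ge1$. So one of any two consecutive values $|y_t|$ is at least $\alpha/2$. ∎

## 7 Closing remarks

### 7.1 Discussion

Bound (1) replaces every edge $r_t$ by $\rho$ and keeps the second-order cost of every step. But oscillating weights are seldom the hardest ones, so their edges exceed $\rho$. Theorem 1 shows that this excess repays the second-order cost up to a bounded remainder.

The results have limits. Our rates concern a fixed sample as $T$ grows, and they do not improve the worst-case dependence on $m$. The exponential bound in Theorem 4 uses nonuniform initial weights. The exponent in Theorem 5 is not optimized. The Muon example uses matrix-valued inputs and exact orthogonalization.

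### 7.2 Future work

We do not know the worst-case threshold for uniform initial weights, or its typical size for decision stumps. When several votes have maximum margin, Corollary 1 shows that $\lambda_T$ approaches the set of them. It does not show that $\lambda_T$ selects one.

### 7.3 Summary of contributions

A small fixed shrinkage makes Optimal AdaBoost an exact margin maximizer, at rate $O(1/T)$, while its weights keep oscillating. The required shrinkage can be chosen from the sample size alone, but not independently of it. The same exactness holds for constant-step steepest descent in every polyhedral norm. Among the other entrywise and Schatten $p$-norms, it holds precisely for $1<p\le2$.

## References

- I. Anagnostides and T. Sandholm (2024). Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. *NeurIPS*.
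- K. Ball, E. Carlen and E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
- R. Beier and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.
- J. Belanich and L. Ortiz (2012). On the convergence properties of Optimal AdaBoost. arXiv:1212.1108, revised 2023.
- I. Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- C. Fan, M. Schmidt and C. Thrampoulidis (2025). Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664.
- R. Freund, P. Grigas and R. Mazumder (2013). AdaBoost and forward stagewise regression are first-order convex optimization methods. arXiv:1307.1192.
- Y. Freund and R. Schapire (1999). Adaptive game playing using multiplicative weights. *Games Econ. Behav.* 29.
- J. Friedman (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.
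- S. Gunasekar, J. Lee, D. Soudry and N. Srebro (2018). Characterizing implicit bias in terms of optimization geometry. *ICML*.
- A. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- L. Huang and M. Neely (2011). Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Trans. Automat. Control* 56.
- Z. Ji and M. Telgarsky (2021). Characterizing the implicit bias via a primal-dual analysis. *ALT*.
- O. Mangasarian and R. Meyer (1979). Nonlinear perturbation of linear programs. *SIAM J. Control Optim.* 17.
- M. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro and D. Soudry (2019). Convergence of gradient descent on separable data. *AISTATS*.
- A. Nedić and D. Bertsekas (2010). The effect of deterministic noise in subgradient methods. *Math. Program.* 125.
- G. Rätsch and M. Warmuth (2005). Efficient margin maximizing with boosting. *JMLR* 6.
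- C. Rudin, I. Daubechies and R. Schapire (2004). The dynamics of AdaBoost: cyclic behavior and convergence of margins. *JMLR* 5.
- C. Rudin, R. Schapire and I. Daubechies (2007). Analysis of boosting algorithms using the smooth margin function. *Ann. Statist.* 35.
- S. Supittayapornpong, L. Huang and M. Neely (2016). Time-average optimization with non-convex decision set and its convergence. arXiv:1610.02617.
- M. Telgarsky (2013). Margins, shrinkage, and boosting. *ICML*. arXiv:1303.4172.
- G. Wang, Z. Hu, C. Gentile, V. Muthukumar and J. Abernethy (2023). Faster margin maximization rates for generic and adversarially robust optimization methods. arXiv:2305.17544.
- J. Weed (2018). An explicit analysis of the entropic penalty in linear programming. *COLT*.
- T. Zhang and B. Yu (2005). Boosting with early stopping: convergence and consistency. *Ann. Statist.* 33.

## Appendix: This work in context

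### A.1 The closest work

Telgarsky (2013) is the closest result. His asymptotic statement for the AdaBoost step must be read with $\nu$ chosen according to the target accuracy. The example of Rudin et al. (2004) excludes exactness on all samples at $\nu=1$, and Theorem 4 excludes it at every other fixed $\nu$. Theorem 2 shows that for a given sample, one $\nu$ serves all accuracies.

The dynamical view of AdaBoost originates with Rudin et al. (2004), who proved margin maximization for certain cycles. The cycle in Theorem 4 is a shrunken version of their golden-ratio cycle. From Belanich and Ortiz (2012) we take the use of time averages on a trapping set, and the need to keep weighted errors away from zero there. We use none of their conditional convergence theorems.

### A.2 Other routes to the maximum margin

Rätsch and Warmuth (2005) and Rudin, Schapire and Daubechies (2007) analyze step rules that incorporate an estimate of the margin. Gunasekar et al. (2018) prove margin maximization for *unnormalized* steepest descent. There the gradient tends to zero, so the actual steps vanish even at a fixed learning rate.

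### A.3 Related ideas in optimization

The insensitivity of linear programs to small perturbations is classical (Mangasarian and Meyer 1979). Nedić and Bertsekas (2010) show that sharp minima tolerate small subgradient errors when the steps diminish. Huang and Neely (2011) and Supittayapornpong, Huang and Neely (2016) show that constant-step dual iterates concentrate near a unique multiplier in locally polyhedral problems. Lemma 2 is an entropic analogue, and Lemma 3 is what yields exactness without uniqueness.

The vertex decomposition in Lemma 1 is the device that Weed (2018) used for entropic penalties. The deletion argument in Theorem 5 is in the style of Beier and Vöcking (2006). Anagnostides and Sandholm (2024) prove related smoothed error bounds for games.
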